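# THE PRICE OF DISTRUST IN SELFISH FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In selfish federated learning, a stakeholder uses external clients to improve its own model and wants a guarantee that it will not do worse than by training locally. It cannot inspect the external data, and it may have to reveal its own gradient first, which lets the external clients tailor a convincing but useless reply. We determine the cost of an exact guarantee when the internal estimate is Gaussian with known covariance. We propose Gradual Disclosure Selfish Learning (GraDiSL), a wrapper around an arbitrary federated procedure. Its mean squared error is strictly below that of local training for every target, even against colluding external clients who know the target. With honest clients it matches the wrapped procedure up to an additive price. In dimension $d$, where local training has error $d$, the optimal price for a fixed number $r$ of broadcasts and targets of norm at most $R$ is

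$$\Theta\big(d^{\frac{r+2}{2r+2}}(\log R)^{\frac{r}{r+1}}\big),\qquad d^2\le R\le e^{\sqrt d}.$$

Up to logarithms, one broadcast costs $d^{3/4}$, two cost $d^{2/3}$, and $\log d$ cost $\sqrt d$. Even among arbitrary protocols with polynomial communication, the exponent $3/4$ is optimal for one round, and no constant number of rounds reaches $1/2$.

## 1 INTRODUCTION

Federated learning (FL) can leave a participant with a worse model than it would have trained alone. The paper that introduced *selfish federated learning* (Anonymous, n.d.) documents this on medical data and asks whether a stakeholder's benefit can be guaranteed. Its algorithm, VaRSeL, broadcasts the internal gradient, lets the external clients report their distance from it, and combines a few selected updates so as to reduce the mean squared error of the gradient. The analysis there concerns ideal weights that depend on the unknown true gradient, so it does not provide such a guarantee.

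The broadcast is a real obstacle. Under a communication budget, it tells the external side which of its information is relevant. But the internal gradient is also the stakeholder's only means of checking the reply. After seeing it, a client with no data at all can fabricate a reply that looks exactly like the truth. This leads to our question: *how much of the benefit of a federated procedure can a stakeholder keep, if it must never do worse than local training, whatever the external clients do?*

Holding out a constant fraction of the data does not answer it. The error of a selection rule can jump from $0$ to order $d$ when the noise variance grows by a relative amount of order $1/\sqrt d$. A fixed holdout can therefore destroy the entire benefit.

**Comparisons with related guarantees** Table 1 places our requirement next to existing ones.

Table 1: Guarantees available to a selfish stakeholder.

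| Approach | External information | Comparison with local training |
|---|---|---|
| Adaptive client weighting | Honest updates | Up to constants or remainders |
| Minimax shrinkage | Known in full, fixed in advance | Exact |
| **This work** | **Private, chosen after the broadcast, possibly malicious** | **Exact** |

**Our contributions** First, we show that any federated procedure can be made exactly safe, with no change on the external side (Theorem 2). The price depends only on the effective dimension of the noise. For polynomially bounded targets, it is a vanishing fraction of the local error.

Second, we prove a matching lower bound for every fixed number of broadcasts (Theorem 4). Each additional round lowers the exponent of the price.

Finally, we prove a lower bound for arbitrary interactive protocols (Theorem 5). It shows that the need for many rounds persists when the external side is redesigned.

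## 2 RELATED WORKS

### 2.1 BENEFITING FROM OTHER CLIENTS

**Client weighting** Grimberg et al. (2021), Chayti et al. (2021) and Even et al. (2022) analyze collaboration weights in terms of client dissimilarity. Philippenko et al. (2025) and Kiselman & Levy (2026) learn the weights online. Blanchard et al. (2024) approach an oracle combination of sample means as the effective dimension grows. These works concern weighted averages of honest contributions.

**Exact dominance** Estimators that dominate the sample mean go back to James & Stein (1961). They can be directed toward a prior guess (Berger, 1982), several targets (George, 1986; Bhagwat et al., 2026), or external summaries (Green & Strawderman, 1991; Wang & Lin, 2026). Optimizing performance under a worst-case risk constraint is the restricted Bayes problem of Hodges & Lehmann (1952), recently revisited by Koenker & Gu (2026). This literature is the closest to ours. It takes the target or prior as given, whereas our stakeholder can only query a party that may cheat.

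**Untrusted help** Zeno (Xie et al., 2019) and FLTrust (Cao et al., 2021) screen updates against trusted server data. Goldwasser et al. (2021) study interactive verification of learning. We ask what verification costs when the same data must both guide the helper and check it.

### 2.2 BORROWED TOOLS

Splitting a Gaussian observation by adding noise is data fission (Rasines & Young, 2023; Leiner et al., 2025). Releasing a Brownian path backward comes from differential privacy (Whitehouse et al., 2022). The $1/\sqrt d$ scale of undetectable changes in noise level underlies sample amplification (Axelrod et al., 2020). Accepting only significant improvements recalls the Ladder (Blum & Hardt, 2015), and our random thresholds follow an idea of Cover (1987). The lower bounds use random codes at their decoding threshold (Polyanskiy et al., 2010) and a selection-bias bound in the style of Russo & Zou (2016).

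## 3 PROBLEM FORMULATION

**Internal estimate** The stakeholder wants an unknown vector $\mu\in\mathbb R^d$ and observes $X\sim N(\mu,\Sigma)$. The covariance $\Sigma\succ0$ is known and scaled so that $\|\Sigma\|_{\rm op}=1$. Local training outputs $X$. Its mean squared error is the effective dimension $D=\operatorname{tr}\Sigma$.

This model covers two cases. In one iteration of training on a loss $l$, $\mu=\nabla l(\theta)$ and $X$ is the internal gradient. For a quadratic loss, as in fixed-design Gaussian regression, $\mu$ can be the optimal model and $X$ the locally trained one. In suitable coordinates, the squared error is then the final excess risk.

**External procedure** A federated procedure is a measurable map $\delta:\mathbb R^d\to\mathbb R^d$ from the broadcast vector to a proposed estimate. It may depend on external data and other randomness independent of $X$. An iteration of VaRSeL is one example. Under full trust its error is

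$$\Phi(\mu;\delta)=\mathbb E\|\delta(X)-\mu\|^2 .$$

The stakeholder does not know $\delta$, and we assume no regularity of it.

**Protocols** In an *$r$-round protocol*, the stakeholder broadcasts $x_1,\dots,x_r\in\mathbb R^d$ in turn, receives a reply $y_i$ after each, and outputs $\hat\mu$. Its choices may depend on $X$, earlier replies and a private seed $\omega$. Honest clients reply $y_i=\delta(x_i)$. An arbitrary *external strategy* may use $\mu$, all broadcasts so far and its own randomness. All strategies are jointly measurable in their inputs.

**Ultimate objective** A protocol is *safe* if $\mathbb E\|\hat\mu-\mu\|^2\le D$ for every $\mu\in\mathbb R^d$ and every external strategy. Its *price* is

$$\sup_{\delta}\ \sup_{\|\mu\|\le R}\ \Big(\mathbb E\|\hat\mu-\mu\|^2-\Phi(\mu;\delta)\Big),$$

evaluated with honest clients. For $\Sigma=I$, let $\mathcal P_r(d,R)$ be the infimum of the price over safe $r$-round protocols.

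Throughout, $D$ exceeds an absolute constant, $D^2\le R\le e^{\sqrt D}$, and

$$\Lambda=\log R,\qquad \Psi_r=\Lambda\sqrt D\,\big(\sqrt D/\Lambda\big)^{1/(r+1)} .$$

The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ may depend on $r$.

## 4 GRADISL: GRADUAL DISCLOSURE SELFISH LEARNING

### 4.1 VALIDATION VIA GRADUAL DISCLOSURE

Once the raw internal estimate has been broadcast, no aggregation rule can be both safe and competitive.

**Proposition 1.** *Let $\Sigma=I$. Every safe protocol whose first broadcast is $X$ has price at least $d-3$.*

The stakeholder must therefore withhold something. Suppose it adds noise of relative variance $\varepsilon$. It can then certify gains larger than about $\Lambda/\varepsilon$, while the law of the broadcast changes by about $\varepsilon\sqrt D$ in total variation. Small gains need much noise to certify, and large gains are costly to disturb.

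> **Strategy.** *Lower the noise from round to round. Certify small gains early, and leave the nearly exact broadcasts for large gains.*

### 4.2 GUARANTEES

**Theorem 2 (Guaranteed Benefit).** *For $1\le r\le\log D$, Algorithm 1 has the following properties.*

*(a) For every $\mu\in\mathbb R^d$ and every external strategy, $\mathbb E\|\hat\mu-\mu\|^2<D$.*

*(b) If $\|\mu\|\le R$ and the clients honestly run any procedure $\delta$, then*

$$\mathbb E\|\hat\mu-\mu\|^2\le \underbrace{\mathbb E\min\big\{\|X-\mu\|^2,\ \|\delta(X)-\mu\|^2\big\}}_{\text{oracle term}}+\underbrace{Cr\Psi_r}_{\text{price}} .$$

The oracle term is at most $\Phi(\mu;\delta)$. It is the error of a stakeholder who reveals everything and is then told, in each realization, which of the two estimates is better.

**Corollary 3 (Convergence).** *Let $l$ be $L$-smooth and bounded below. Suppose that, given the past and the external randomness, the internal gradient at iteration $t$ is $N(\nabla l(\theta^t),\Sigma)$. Let $\theta^{t+1}=\theta^t-\hat\mu^t/L$, with $\hat\mu^t$ from Algorithm 1. Then*

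$$\frac1T\sum_{t<T}\mathbb E\|\nabla l(\theta^t)\|^2\le\frac{2L\,(l(\theta^0)-\inf l)}{T}+\frac1T\sum_{t<T}\mathcal E_t ,$$

*where $\mathcal E_t<D$ for every external strategy. If $\|\nabla l\|\le R$ and the clients honestly run $\delta_t$, then also $\mathcal E_t\le\mathbb E\,\Phi(\nabla l(\theta^t);\delta_t)+Cr\Psi_r$.*

*Proof.* Smoothness gives $2L\,[l(\theta-g/L)-l(\theta)]\le\|g-\nabla l(\theta)\|^2-\|\nabla l(\theta)\|^2$. Sum over $t$ and apply Theorem 2 conditionally. □

For local training with this step size, the same bound has $\mathcal E_t=D$.

### 4.3 GRADUAL DISCLOSURE SELFISH LEARNING

Set

$$Q=\max\{2,(\sqrt D/\Lambda)^{1/(r+1)}\},\qquad \varepsilon_i=\frac{Q^{-i}}{\sqrt D},\qquad \tau_i^2=\frac{8\Lambda}{\varepsilon_i},\qquad A_i=(I+\varepsilon_i\Sigma)^{-1},$$

and let $J(x)=\big(1-\frac{D-2}{\|x\|^2+1}\big)x$.

**Algorithm 1** Gradual Disclosure Selfish Learning (GraDiSL)

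1. Privately sample a standard Brownian motion $B$ in $\mathbb R^d$ at the times $\varepsilon_1>\dots>\varepsilon_r$. Set $\Delta=0$.
2. For $i=1,\dots,r$:
   - Broadcast $X_i=X+\Sigma B(\varepsilon_i)$ and receive $y_i$.
   - Set $s_i=A_i(y_i-X_i)$, $e_i=s_i/\|s_i\|$ and $U_i=-B(\varepsilon_i)/\varepsilon_i$. If $s_i=0$, let $e_i$ be a fixed unit vector.
   - *Short proposal* ($\|s_i\|\le40\tau_i$). Draw $\zeta_i\sim N\big(0,(1600\tau_i^2-s_i^{\rm T}A_is_i)/\varepsilon_i\big)$. If $2\langle s_i,U_i\rangle-\|s_i\|^2+2\zeta_i\ge240\tau_i^2$, accept and set $\Delta=s_i$.
   - *Long proposal* ($\|s_i\|>40\tau_i$). If $\hat u_i=\langle e_i,U_i\rangle\ge19\tau_i$, accept and set $\Delta=ae_i$, where $a$ is the point of $[\hat u_i-\tau_i,\hat u_i+\tau_i]$ nearest to $\|s_i\|$.
3. If $\|X_1\|>2R$, reset $\Delta=0$.
4. Return $\hat\mu=(1-D^{-1/2})(X+\Delta)+D^{-1/2}J(X)$.

For diagonal $\Sigma$, the stakeholder's work is $O(rd)$. The extra noise $\zeta_i$ makes the effective acceptance threshold independent of the proposal, so that the gains of successive rounds telescope. The small James–Stein component pays for the rare validation failures.

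## 5 LOWER BOUNDS

In this section $\Sigma=I$, so $D=d$.

### 5.1 THE OPTIMAL PRICE

**Theorem 4 (Price of Distrust).** *For $1\le r\le\log d$,*

$$c\,\Psi_r/r\ \le\ \mathcal P_r(d,R)\ \le\ Cr\,\Psi_r .$$

*Moreover, $\mathcal P_r(d,R)\ge c\sqrt d\log R$ for every $1\le r\le R^{c}$.*

The hard procedure resembles the distance-based selection in VaRSeL. One external client holds the correct gradient. It uploads a fixed random subset of its coordinates whenever the broadcast is close enough to its own gradient.

### 5.2 ARBITRARY PROTOCOLS

In a *general $r$-round protocol*, the stakeholder sends $r$ arbitrary messages. The external side sends $b$ bits before the first message and after each one. The designer may prescribe any honest external strategy as a function of $\delta$, with unlimited computation. Safety and price are defined as before.

**Theorem 5.** *Fix $r\ge1$. For all sufficiently large $d$, every safe general $r$-round protocol with $b\le\exp(\log^2d)$ has price at least*

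$$c_r\,d^{\,1/(2-(2/3)^r)} .$$

Algorithm 1 is such a protocol with $b=O(d\log R)$. Honest clients project their replies onto the ball of radius $R$ and round to mesh $1/(Rd)$, which adds at most a constant to $\Phi$. For polynomial $R$, one round of GraDiSL is therefore optimal among all general one-round protocols, up to a factor $\sqrt{\log d}$.

## 6 CONCLUSIONS AND REMARKS

In the Gaussian model, a stakeholder can guarantee its benefit without assumptions on the similarity or honesty of external clients. It keeps the gain of any federated procedure up to a price governed by the number of rounds.

The results have limits. The noise is Gaussian with known covariance, the constants are large, and we report no experiments. Corollary 3 compares convergence bounds, not the actual trajectories on a general loss. The two sides of Theorem 4 differ by a factor $O(r^2)$. For general protocols with $r\ge2$, we only locate the optimal exponent between $1/(2-(2/3)^r)$ and $(r+2)/(2r+2)$.

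## REFERENCES

Anonymous. Rethinking client reweighting for selfish federated learning. Manuscript under double-blind review, n.d.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

J. O. Berger. Selecting a minimax estimator of a multivariate normal mean. *Ann. Statist.*, 10, 1982.

P. Bhagwat, W. E. Strawderman, and E. I. George. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.

G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

X. Cao, M. Fang, J. Liu, and N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. *NDSS*, 2021.

E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, and M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

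T. M. Cover. Pick the largest number. In *Open Problems in Communication and Computation*, 1987.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

M. Even, L. Massoulié, and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.

E. I. George. Minimax multiple shrinkage estimation. *Ann. Statist.*, 14, 1986.

S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

E. J. Green and W. E. Strawderman. A James–Stein type estimator for combining unbiased and possibly biased estimators. *JASA*, 86, 1991.

F. Grimberg, M.-A. Hartley, S. P. Karimireddy, and M. Jaggi. Optimal model averaging: Towards personalized collaborative learning. arXiv:2110.12946, 2021.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23, 1952.

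W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

R. Koenker and J. Gu. Robustifying empirical Bayes. arXiv:2603.00704, 2026.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *JASA*, 120, 2025.

C. Philippenko, B. Le Bars, K. Scaman, and L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844, 2025.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 56, 2010.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

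R. Wang and X. Lin. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981, 2026.

J. Whitehouse, A. Ramdas, Z. S. Wu, and R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.

C. Xie, O. Koyejo, and I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.

## APPENDIX

**Roadmap of Appendix** Section A proves Theorem 2. Section B proves Proposition 1 and Theorem 4. Section C proves Theorem 5.

## A PROOF OF THE GUARANTEED BENEFIT

### A.1 PRELIMINARIES

Fix $\mu$. Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$ and the external randomness, so that $s_i$ is $\mathcal F_i$-measurable. Put $z_i=A_i(\mu-X_i)$.

**Lemma 6.** *(a) Given $\mathcal F_i$, $U_i\sim N(z_i,A_i/\varepsilon_i)$. Also $\mu-X=z_i-\varepsilon_i\Sigma(U_i-z_i)$.*

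*(b) The laws of $X_i$ and $X$ are within $Q^{-i}$ in total variation.*

*(c) $\mathbb E\|J(X)-\mu\|^2\le D-(D-2)^2/(\|\mu\|^2+D+1)$.*

*Proof.* (a) Earlier broadcasts differ from $X_i$ by increments independent of $(X,B(\varepsilon_i))$, so it suffices to condition on $X_i$. Apply Gaussian conditioning with $\operatorname{Cov}(B(\varepsilon_i),X_i)=\varepsilon_i\Sigma$ and $\operatorname{Var}X_i=\Sigma A_i^{-1}$. The identity follows from $X=X_i+\varepsilon_i\Sigma U_i$.

(b) The relative entropy is $\frac12\operatorname{tr}[\varepsilon_i\Sigma-\log(I+\varepsilon_i\Sigma)]\le\varepsilon_i^2D/4$. Apply Pinsker's inequality.

(c) With $q=\|X\|^2+1$, Gaussian integration by parts gives

$$\mathbb E\|J(X)-\mu\|^2-D=(D-2)\,\mathbb E\Big[-\frac{2D}{q}+\frac{4X^{\rm T}\Sigma X+(D-2)\|X\|^2}{q^2}\Big]\le-(D-2)^2\,\mathbb E\frac1q .$$

Apply Jensen's inequality. □

### A.2 ONE ROUND

Define

$$u_i=\langle e_i,z_i\rangle,\quad \eta_i=\langle e_i,U_i-z_i\rangle,\quad \eta_i'=\langle e_i,\Sigma(U_i-z_i)\rangle,\quad \Gamma_i=2\langle s_i,z_i\rangle-\|s_i\|^2 .$$

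For a short proposal, let $\chi_i=(\|s_i\|\eta_i+\zeta_i)/(40\tau_i)$. For a long one, let $\chi_i$ be a fresh $N(0,1/\varepsilon_i)$ variable. In both cases $\chi_i\sim N(0,1/\varepsilon_i)$ given $\mathcal F_i$. Let $\bar\chi_i$ be $\chi_i$ clipped to $[-\tau_i,\tau_i]$, and set

$$T_i=240\tau_i^2-80\tau_i\bar\chi_i\in[160\tau_i^2,320\tau_i^2],\qquad T_{r+1}=2D+320\tau_r^2 .$$

Then $T_i$ is independent of $\mathcal F_i$. Since $Q\ge2$, we have $T_1\le\dots\le T_{r+1}$.

Let $N_i=\max\{|\eta_i|,|\eta_i'|,|\chi_i|\}$. Given $\mathcal F_i$, the three variables are centered Gaussians of variance at most $1/\varepsilon_i$. Also $\tau_i^2\le8D^2\le8R$. Hence

$$\mathbb P(N_i>\tau_i)\le6R^{-4},\qquad \mathbb E\big[N_i^2\mathbf 1\{N_i>\tau_i\}\mid\mathcal F_i\big]\le C\tau_i^2R^{-4}\le CR^{-3}. \tag{1}$$

The *nominal gain* of a step $ae_i$ is $2au_i-a^2=u_i^2-(a-u_i)^2$. Its *true gain* is $\|X-\mu\|^2-\|X+ae_i-\mu\|^2$. By Lemma 6(a), the true gain equals the nominal gain minus $2a\varepsilon_i\eta_i'$.

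**Lemma 7.** *Suppose $N_i\le\tau_i$. If round $i$ rejects, then $\Gamma_i\le T_i$. If it accepts, the nominal gain is at least $\max\{\Gamma_i,T_i\}$, and the true gain is at least $1-\varepsilon_i$ times the nominal gain. If instead $N_i>\tau_i$, an accepted step has true gain at least $-160N_i^2$.*

*Proof.* Drop the index $i$, and first let $N\le\tau$.

A short proposal has nominal gain $\Gamma$ and is accepted exactly when $\Gamma\ge T$. In that case $2a|\eta'|\le80\tau^2\le\Gamma$.

A rejected long proposal has $u<20\tau<\|s\|/2$, so $\Gamma<0$. An accepted one has $u\ge18\tau$. The interval $[\hat u-\tau,\hat u+\tau]$ contains $u$, so $|a-u|\le\min\{|\|s\|-u|,2\tau\}$. The nominal gain is therefore at least $\Gamma$, and at least $u^2-4\tau^2\ge320\tau^2\ge T$. Moreover $2a|\eta'|\le2\tau(u+2\tau)\le u^2-4\tau^2$.

Now let $N>\tau$. An accepted short proposal has $\Gamma\ge-80N^2$ and $2a|\eta'|\le80N^2$. An accepted long one has $|a-u|\le2N$, so its true gain is at least $-(a-u+\varepsilon\eta')^2\ge-9N^2$. □

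### A.3 PROOF OF THEOREM 2

Let $H=\|X-\mu\|^2-\|X+\Delta-\mu\|^2$ for the final $\Delta$. Convexity and Lemma 6(c) give

$$\mathbb E\|\hat\mu-\mu\|^2\le D-(1-D^{-1/2})\,\mathbb EH-\frac{(D-2)^2}{\sqrt D\,(\|\mu\|^2+D+1)} . \tag{2}$$

*Part (a).* By Lemma 7,

$$H\ge-160\cdot\mathbf 1\{\|X_1\|\le2R\}\sum_iN_i^2\mathbf 1\{N_i>\tau_i\} .$$

Since $\mathbb E\|X_1-\mu\|^2\le2D$, we have $\mathbb P(\|X_1\|\le2R)\le CR^2/(R^2+\|\mu\|^2)$. This follows from Markov's inequality when $\|\mu\|\ge4R$, and is trivial otherwise. By (1), the negative part of $H$ satisfies

$$\mathbb EH_-\le C/(R^2+\|\mu\|^2). \tag{3}$$

For large $D$, this is strictly smaller than the fraction subtracted in (2).

*Part (b).* Call the run *good* if $\|X_1\|\le2R$ and $N_i\le\tau_i$ for all $i$. This fails with probability at most $CD/R^2$. Let $G_i$ be the nominal gain of the last step accepted in rounds $1,\dots,i$, or $0$ if there is none. On a good run,

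$$\min\{G_i,T_{i+1}\}\ge\min\{G_{i-1},T_i\}+K_i,\qquad K_i:=\min\{\Gamma_i,T_{i+1}\}-\min\{\Gamma_i,T_i\}.$$

Indeed, on rejection $K_i=0$ and $G_i=G_{i-1}$. On acceptance $G_i\ge\max\{\Gamma_i,T_i\}$, so the left side is at least $T_i+K_i$.

Summing gives $H\ge(1-\varepsilon_1)\sum_iK_i$ on a good run. On every run $0\le\sum_iK_i\le T_{r+1}\le CR$. Together with (3), this yields

$$\mathbb EH\ge(1-\varepsilon_1)\sum_i\mathbb EK_i-C. \tag{4}$$

For a real number $g$, put $\psi_i(g)=\mathbb E\min\{g,T_{i+1}\}-\mathbb E\min\{g,T_i\}$. This function is nonnegative, nondecreasing and 1-Lipschitz. Each of $T_i$ and $T_{i+1}$ is independent of $\Gamma_i$, so $\mathbb EK_i=\mathbb E\psi_i(\Gamma_i)$.

Let $\Gamma(x)=\|x-\mu\|^2-\|\delta(x)-\mu\|^2$. Since $(1-2\varepsilon_i)I\preceq A_i^2\preceq I$,

$$\Gamma_i=\|A_i(\mu-X_i)\|^2-\|A_i(\mu-\delta(X_i))\|^2\ge\Gamma(X_i)-2\varepsilon_i\|X_i-\mu\|^2 .$$

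Lemma 6(b) now gives

$$\mathbb EK_i\ge\mathbb E\psi_i(\Gamma(X))-4\sqrt D-Q^{-i}\sup\psi_i .$$

We have $Q^{-i}\sup\psi_i\le C\Lambda\sqrt D\,Q\le C\Psi_r$. For $i<r$ this follows from $\sup\psi_i\le320\tau_{i+1}^2$. For $i=r$ it follows from $\sup\psi_r\le T_{r+1}$ and $Q^{r+1}\ge\sqrt D/\Lambda$.

Finally, the $\psi_i$ telescope:

$$\sum_i\psi_i(g)\ge\min\{g_+,2D\}-320\tau_1^2 .$$

Also $\mathbb E(\Gamma(X)-2D)_+\le\mathbb E(\|X-\mu\|^2-D)_+\le\sqrt{2D}$. Hence $\sum_i\mathbb EK_i\ge\mathbb E\,\Gamma(X)_+-Cr\Psi_r$. Substitute this in (4) and (2), using $\mathbb E\,\Gamma(X)_+\le D$ and $\varepsilon_1\le D^{-1/2}$. The result is $\mathbb E\|\hat\mu-\mu\|^2\le D-\mathbb E\,\Gamma(X)_++Cr\Psi_r$, which is part (b). □

## B PROOF OF THE OPTIMAL PRICE

### B.1 PRELIMINARIES

Fix a safe protocol with price $P$. The constant procedure $\delta\equiv\mu$ shows that $P\ge0$. Draw $\mu\sim N(0,\rho^2I)$ with $\rho=R/(2\sqrt d)$, and put $\kappa=\rho^2/(1+\rho^2)$.

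We change units by multiplying $X$ and the broadcasts by $\sqrt\kappa$, and dividing $\mu$, the replies and $\hat\mu$ by $\sqrt\kappa$. In the new units,

$$X\sim N(0,\rho^2I),\qquad \mu=X+\xi,\qquad \xi\sim N(0,I)\text{ independent of }(X,\omega).$$

Write $a=\hat\mu-X$. Safety implies $\mathbb E\|\xi-a\|^2\le d/\kappa\le d+4/R$. Call an external strategy *blind* if it does not use $\mu$. Then $a$ is independent of $\xi$, so

$$\mathbb E\|a\|^2\le4/R\quad\text{under every blind strategy.} \tag{5}$$

For a random procedure $\delta$ that is independent of $X$ given $\mu$, let

$$\mathcal R=\mathbb E\big[\|\hat\mu-\mu\|^2-\|\delta(X)-\mu\|^2\big]$$

be the regret with honest clients. The original target leaves the ball of radius $R$ with probability at most $e^{-d/2}$, and safety bounds the error there. Thus

$$P\ge\kappa\mathcal R-1. \tag{6}$$

We repeatedly use the following consequence of Jensen's inequality. If $\mathbb Ee^{Y_p/2}\le1$ for $p=1,\dots,N$, then

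$$\mathbb E\max_pY_p\le2\log N. \tag{7}$$

### B.2 PROOF OF PROPOSITION 1

Take $\delta\equiv\mu$. A blind strategy that has seen $X$ can draw $\xi'\sim N(0,I)$ and always reply $X+\xi'$. The stakeholder's view has the same law in both cases, so (5) holds with honest clients too. Hence $\mathcal R\ge(\sqrt d-2/\sqrt R)^2\ge d-1$, and (6) gives $P\ge d-3$. □

### B.3 PROOF OF THEOREM 4

The upper bound is Theorem 2. For the lower bounds, assume $r\le R^c$ with $c$ small. This covers $r\le\log d$ when $d$ is large.

Draw a uniform set $S$ of $k\ge\sqrt d$ coordinates and an independent threshold $t$ uniform on $[d-4\sqrt d,d+4\sqrt d]$. A broadcast $x$ *succeeds* if $\|x-\mu\|^2\le t$. On success, $\delta(x)$ is $x$ with $x_S$ replaced by $\mu_S$. Otherwise $\delta(x)=x$. With the margin $m=t-\|\xi\|^2$,

$$\|\delta(X)-\mu\|^2=\|\xi\|^2-\|\xi_S\|^2\mathbf 1\{m\ge0\}.$$

Let $X+v_1,\dots,X+v_r$ be the broadcasts made when none succeeds. They depend only on $(X,\omega)$. Put $Z_j=\|v_j\|^2-2\langle v_j,\xi\rangle$. The first success occurs at the first $j$ with $Z_j\le m$. Let $O$ be the event that there is one.

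A *pattern* records which rounds succeed. When $k=d$, it records only the first success, because later ones can be computed from the revealed vector and $t$. We use only the cases $r\le\log d$ and $k=d$. In both there are $N\le\sqrt R$ patterns.

**Step 1: decomposing the regret.** Let $a^p$ be the value of $a$ when the replies are forced to follow pattern $p$. Let $Y_p$ be $2\langle\xi,a^p\rangle-\|a^p\|^2$, restricted to the coordinates that $p$ does not reveal. Given $S$, those coordinates of $\xi$ are independent of $a^p$. So $\mathbb Ee^{Y_p/2}=1$, and (7) yields

$$\mathcal R\ge\mathbb E[\|\xi_S\|^2;\,m\ge0,O^c]+\mathbb E[\|\xi_S-a_S\|^2;\,O]-\mathbb E[\|\xi_S\|^2;\,m<0,O]-\Lambda .$$

Since $\mathbb Ee^{-Z_j/2}=1$, the variable $M=\max_j(-Z_j)_+$ satisfies $\mathbb P(M>y)\le re^{-y/2}$. Given everything except $t$, the event $\{m<0\}\cap O$ has probability at most $M/(8\sqrt d)$. By Cauchy–Schwarz, the third expectation is at most $C\sqrt d\log(2r)$.

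**Step 2: imitation.** Let $E\subseteq O$ be the event that the first successful round $j$ satisfies

$$\|v_{j,S}\|^2-2\langle v_{j,S},\xi_S\rangle\le\Lambda .$$

For a pattern with first success $j$, consider the blind strategy that draws $(S,t)$ and follows the pattern, using $x_{j,S}+\xi'_S$ in place of $\mu_S$, with $\xi'$ a fresh standard Gaussian. Its revealed values minus $X_S$ have law $N(v_{j,S},I)$, while the honest ones have law $N(0,I)$. On $E$, the honest density is at most $e^{\Lambda/2}=\sqrt R$ times the imitated one.

Summing (5) over patterns gives $\mathbb E[\|a\|^2;E]\le4N/\sqrt R\le4$. Since $\|\xi_S-a_S\|^2\ge\frac12\|\xi_S\|^2-\|a\|^2$,

$$\mathcal R\ge\tfrac12\,\mathbb E[\|\xi_S\|^2;\ m\ge0,\ O^c\cup E]-C\sqrt d\log(2r). \tag{8}$$

**Step 3: a gap among the noise levels.** Choose $\alpha\le\beta$ with $\alpha k/d\le\Lambda/100\le\beta\le\sqrt d$. Let $\mathcal G$ be the event that no $\|v_j\|^2$ lies in $(\alpha,\beta)$. Fix $(X,\omega)\in\mathcal G$, and treat $m\in[0,\beta/2]$ as a parameter. The following events have these probability bounds over $(\xi,S)$.

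| Event | Bound |
|---|---|
| $\lVert\xi\rVert^2\notin[d-3\sqrt d,d+3\sqrt d]$ | $2/9$ |
| $\lVert\xi_S\rVert^2<k/2$ | $8/k$ |
| Some $j$ has $\lVert v_j\rVert^2\ge\beta$ and $Z_j\le\beta/2$ | $re^{-\beta/32}$ |
| Some $j$ has $\lVert v_{j,S}\rVert^2\le\Lambda/2$ and $-2\langle v_{j,S},\xi_S\rangle>\Lambda/2$ | $re^{-\Lambda/16}$ |
| The first success $j$ has $\lVert v_j\rVert^2\le\alpha$ and $\lVert v_{j,S}\rVert^2>\Lambda/2$ | $1/50$ |

The first two bounds are Chebyshev's inequality, and the next two are Gaussian tails. The last is Markov's inequality, since the first success does not depend on $S$. The bounds sum to at most $1/2$.

Outside these events, $t=\|\xi\|^2+m$ lies in its range and $O^c\cup E$ holds. Integrating over $m$ with density $1/(8\sqrt d)$, we obtain from (6) and (8)

$$P\ge c\,\mathbb P(\mathcal G)\,k\beta/\sqrt d-C\sqrt d\log(2r). \tag{9}$$

**Step 4: choosing the gap.** First take $k=d$ and $\alpha=\beta=\Lambda/100$. Then $\mathcal G$ is certain. Provided the exponent in $r\le R^c$ is small enough, (9) gives $P\ge c\Lambda\sqrt d$.

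Now let $r\le\log d$. Put $q=(\sqrt d/\Lambda)^{1/(r+1)}$ and $\alpha_i=\Lambda q^i/100$. The $r$ numbers $\|v_j\|^2$ miss at least one of the $r+1$ intervals $(\alpha_i,\alpha_{i+1})$, $0\le i\le r$. So some fixed interval is missed with probability at least $1/(r+1)$. Use that interval with $k=\lfloor d/q^i\rfloor$. Then (9) gives

$$P\ge c\Psi_r/(r+1)-C\sqrt d\log(2r).$$

The subtracted term is at most $CP$, by the first bound. Hence $P\ge c\Psi_r/r$. □

## C PROOF OF THE LOWER BOUND FOR ARBITRARY PROTOCOLS

### C.1 PRELIMINARIES

The price increases with $R$, so take $R=d^2$. Section B.1 applies to general protocols as well, and we keep its units. Put $L=\log^2d$. *Negligible* means smaller than every power of $1/d$. Define

$$\gamma=\frac1{2-(2/3)^r},\qquad k_i=\big\lfloor d^{\gamma(2-(2/3)^i)}\big\rfloor,\qquad h_i=\frac d{k_i}\qquad(-1\le i\le r).$$

For $0\le i\le r$, put $y_i=k_i/(32k_{i-1})$. Then

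$$d^{c_r}\le y_i\le\sqrt{k_i},\qquad y_i\sqrt{k_i}\ge c\,d^\gamma,\qquad h_i=o(d^\gamma). \tag{10}$$

A *hint of level $i$* is $W=(V,\mu_V)$. Here $V$ is an independent uniform $k_i$-dimensional subspace, and the subscript denotes orthogonal projection. Let $\nu_i$ be the law of $W$. Given $X=x$, its density relative to $\nu_i$ is $e^{\iota(W;x)}$, where

$$\iota(W;x)=\frac{k_i}2\log(1+\rho^2)-\frac{\|\mu_V-x_V\|^2}2+\frac{\|\mu_V\|^2}{2(1+\rho^2)} .$$

The external side holds lists numbered $0,\dots,r$. List $i$ has $n_i=\lceil(1+\rho^2)^{k_i/2}\rceil$ entries. Choose a level $i$ uniformly, and insert the true hint $W$ at a uniform position of list $i$. Fill all other positions with independent draws from the law of their level. Let $\delta(X)$ be the posterior mean of $\mu$ given $X$ and the lists. By orthogonality,

$$\mathcal R=\mathbb E\|\hat\mu-\delta(X)\|^2. \tag{11}$$

Define the margin $m=\iota(W;X)-\log n_i$.

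**Lemma 8.** *The event $\{m\ge L,\ \|\delta(X)-X-\xi_V\|>1\}$ has negligible probability.*

*Proof.* An entry $W'$ of list $i'$ has posterior weight proportional to $e^{\iota(W';X)}/n_{i'}$. The true entry has weight $e^m$. Given $(X,W)$, the others have total expected weight at most $r+1$. So the probability that $m\ge L$ and an independent posterior draw selects a false entry is at most $(r+1)e^{-L}$.

Now $\delta(X)-X$ is the posterior mean of $\xi_V$, and $\mathbb E\|\xi_V\|^2\le d$. By Jensen and Cauchy–Schwarz,

$$\mathbb E\big[\|\delta(X)-X-\xi_V\|;\ m\ge L\big]\le2\sqrt{d(r+1)e^{-L}} .$$

Apply Markov's inequality. □

### C.2 INSERTING THE HINT LATE

Fix a level $i$, and drop the index from $k_i,h_i,y_i,n_i,\nu_i$. Let $\mathsf H_W$ be the honest strategy run on random lists with $W$ inserted. Let $\mathsf H_\varnothing$ be the same strategy on lists with no insertion, which is blind. The *real run* uses $\mathsf H_W$, and the *null run* uses $\mathsf H_\varnothing$. In both, $W$ denotes the true hint.

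Let $\Pi_t$ be the transcript through the stakeholder's $t$-th message. Thus $\Pi_0$ is empty, and we let $\Pi_{r+1}$ be the full transcript. In the null run, let $p_t$ be the law of $X$ given $\Pi_t$. The density of $W$ given $\Pi_t$, relative to $\nu$, is

$$q_t(W)=\int e^{\iota(W;x)}\,p_t(dx).$$

Let $T$ be the first $t\in\{1,\dots,r\}$ with $q_t(W)>ne^{-3L}$, or $r+1$ if there is none. The *hybrid run* follows $\mathsf H_\varnothing$ through $\Pi_T$ and then *switches* to $\mathsf H_W$. This means that it continues with the conditional law of $\mathsf H_W$ given the transcript, using a fixed default if that law is undefined.

**Lemma 9.** *The laws of $(X,\omega,W,\Pi_{r+1})$ in the real and hybrid runs are at negligible total variation distance.*

*Proof.* The runs evolve by the same rule after $\Pi_T$, so it suffices to compare them up to that time. Let $\pi_t$ and $\pi_t(W)$ be the probabilities that $\mathsf H_\varnothing$ and $\mathsf H_W$ produce the external messages of $\Pi_t$ when fed its stakeholder messages. The likelihood ratio of the stopped runs is $\pi_T(W)/\pi_T$. Their relative entropy is the null expectation of $f(\pi_T(W)/\pi_T)$, where $f(u)=u\log u-u+1\ge0$.

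Conditioning $n$ independent entries on an event of probability $\pi_t$ changes their joint law by relative entropy at most $\log(1/\pi_t)$. A uniformly chosen entry then has density $\pi_t(\cdot)/\pi_t$. Superadditivity and convexity of relative entropy give

$$\int f\big(\pi_t(w)/\pi_t\big)\,\nu(dw)\le\frac1n\log\frac1{\pi_t}.$$

Both $\pi_t$ and $\pi_t(\cdot)$ are determined by $\Pi_{t-1}$ and the next external message. Given these, $W$ has null density $q_{t-1}$. On $\{T=t\}$ we have $q_{t-1}(W)\le ne^{-3L}$, including for $t=1$, where $q_0=1$. So the relative entropy is at most

$$e^{-3L}\sum_{t=1}^{r+1}\mathbb E\log\frac1{\pi_t}\le(r+1)^2\,b\,e^{-3L},$$

because each external message has conditional entropy at most $b$. Apply Pinsker's inequality. □

### C.3 EXPOSURE AND IMITATION

Say that $x$ is *$s$-exposed* in round $t$ if $p_t$ gives mass at least $e^{-s}$ to the closed ball of radius $\sqrt s$ around $x$. This property is preserved when $s$ increases. The next two lemmas say that low exposure prevents the external side from locating the hint, while high exposure lets it forge one.

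**Lemma 10.** *In the null run, it is negligibly likely that $X$ is not $h_{i-1}$-exposed in round $t$ and $\iota(W;X)-\log q_t(W)\le y$.*

*Proof.* Call this event $\mathcal A$. Let $X'$ be a conditionally independent copy of $X$ given $(\Pi_t,W)$. By Jensen's inequality, $\mathbb P(\mathcal A)^2$ is at most the probability that $\mathcal A$ holds for both $X$ and $X'$.

Let $\phi$ be the standard Gaussian density on $V$, and put $\bar\phi(w)=\int\phi(w-x_V)\,p_t(dx)$. Given $(\Pi_t,V)$, the triple $(X,X',\mu_V)$ has law

$$p_t(dx)\,p_t(dx')\,\frac{\phi(w-x_V)\phi(w-x'_V)}{\bar\phi(w)}\,dw .$$

When $\mathcal A$ holds for both points, the fraction is at most $e^y\sqrt{\phi(w-x_V)\phi(w-x'_V)}$. This bound integrates to $e^{y-\|(x-x')_V\|^2/8}$.

Pairs with $x$ unexposed and $\|x-x'\|^2\le h_{i-1}$ have mass at most $e^{-h_{i-1}}$. For the other pairs we use the bound $\mathbb P(\|v_V\|^2\le k\|v\|^2/(2d))\le e^{-k/16}$, valid for fixed $v\ne0$ (Dasgupta & Gupta, 2003). Therefore

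$$\mathbb P(\mathcal A)^2\le e^y\big(e^{-h_{i-1}}+e^{-h_{i-1}k/(16d)}+e^{-k/16}\big)\le3e^{-y}. \qquad\square$$

For $1\le t\le r$, define the *round-$t$ forger* as follows. It runs $\mathsf H_\varnothing$ through $\Pi_t$. It then takes a maximal set of $h$-exposed points at mutual distances greater than $2\sqrt h$, or $\{0\}$ if there are none. This set has at most $e^h$ points, because the corresponding balls are disjoint. The forger selects the point $\tilde X$ nearest to $\mu$. It draws a fresh $V$ and $\xi'\sim N(0,I)$, and switches to $\mathsf H_{\tilde W}$ with $\tilde W=(V,(\tilde X+\xi')_V)$. Put $v=\tilde X-X$.

**Lemma 11.** *Against this forger, $\mathbb E\|a\|^2\le8h+1$. If $X$ is $h$-exposed in round $t$, then $\mathbb E[\|v\|^2\mid X,\Pi_t]\le16h$.*

*Proof.* For $z$ independent of $\xi$, the variable $Y=\langle\xi,z\rangle-\|z\|^2/4$ satisfies $\mathbb Ee^{Y/2}=1$. The forger uses $\mu$ only to choose among at most $e^h$ blind strategies. So (7) gives $\mathbb E\langle\xi,a\rangle\le\mathbb E\|a\|^2/4+2h$. Safety gives $\mathbb E\|a\|^2\le2\,\mathbb E\langle\xi,a\rangle+4/R$. The first claim follows.

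For the second, condition on $(X,\Pi_t)$. By maximality, the set contains a point within $2\sqrt h$ of $X$. Comparing $\tilde X$ with that point and applying (7) again,

$$\mathbb E\|v\|^2\le4h+2\,\mathbb E\langle\xi,v\rangle\le8h+\tfrac12\,\mathbb E\|v\|^2 . \qquad\square$$

Given $(X,\Pi_t,V)$, let $\bar v_t$ and $\sigma_t^2$ be the conditional means of $v_V$ and $\|v_V\|^2$ in the forger's run. They are functions of these three variables, so they can also be evaluated in the null run. After subtracting $X_V$, the true hint has density $\phi(w)$. By Jensen's inequality, the forged hint has density

$$\mathbb E\,\phi(w-v_V)\ge\phi(w)\exp\big(\langle w,\bar v_t\rangle-\sigma_t^2/2\big). \tag{12}$$

### C.4 PROOF OF THEOREM 5

In the null run, say that round $t$ has *type $i$* if $X$ is $h_{i-1}$-exposed but not $h_i$-exposed. Each round has at most one type, and there are $r$ rounds and $r+1$ types. The null law of the transcript and $X$ does not depend on the level. So we may fix a level $i$ whose type is missing with probability at least $1/(r+1)$.

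Choose $K$ large, depending only on $r$. By Lemma 11 and $hk/d=1$, the average of $\sigma_t^2$ over $V$ is at most $16$ in every round where $X$ is $h$-exposed. By Markov and Chebyshev, the following all hold with probability at least $1/(2r+2)$:

- type $i$ is missing;
- $\sigma_t^2\le K$ in every $h$-exposed round;
- $\big|\|X_V\|^2/\rho^2-k\big|\le K\sqrt k$.

These conditions do not involve $\xi$. Given them, require in addition that

$$\|X_V\|^2/\rho^2-\|\xi_V\|^2\in[y/2,\,y].$$

This has probability at least $c_ry/\sqrt k$, because the $\chi^2_k$ density is at least $c_r/\sqrt k$ within $(K+1)\sqrt k$ of $k$. It implies $k/2\le\|\xi_V\|^2\le2k$. Since $\rho\ge k$, it also implies

$$m=\tfrac12\big(\|X_V\|^2/\rho^2-\|\xi_V\|^2\big)+O(1)\in[L,\ y-3L].$$

The direction of $\xi_V$ is still uniform, and $\|\bar v_t\|^2\le K$ in every $h$-exposed round. By Chebyshev, $\langle\xi_V,\bar v_t\rangle\ge-K$ in all these rounds with conditional probability at least $1-2r/K\ge1/2$.

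In every other round, $X$ is not $h_{i-1}$-exposed, because type $i$ is missing. Outside a negligible event, Lemma 10 then gives $\log q_t(W)<\log n+m-y\le\log n-3L$, so $T\ne t$.

Let $F$ be the event that $m\ge L$, that $\|\xi_V\|^2\ge k/2$, and that

$$T=r+1\qquad\text{or}\qquad\langle\xi_V,\bar v_T\rangle-\sigma_T^2/2\ge-2K .$$

This event is determined by $(X,W,\Pi_T)$, so it has the same probability in the null and hybrid runs. By the above and (10), that probability is at least $c_rd^\gamma/k$.

On $F\cap\{T=t\}$ with $t\le r$, (12) shows that the hybrid law is at most $e^{2K}$ times the law under the round-$t$ forger, with $\tilde W$ in the role of $W$. On $\{T=r+1\}$, the hybrid run is the null run. Lemma 11, (5) and (10) give, in the hybrid run,

$$\mathbb E[\|a\|^2;F]\le1+re^{2K}(8h+1)=o(d^\gamma).$$

By Markov's inequality, $F\cap\{\|a\|^2\le k/32\}$ still has probability at least $c_rd^\gamma/k$. Lemma 9 transfers this bound to the real run. By Lemma 8, on all but a negligible part of this event,

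$$\|\hat\mu-\delta(X)\|\ge\|\xi_V\|-\|a\|-1\ge\sqrt k/2 .$$

Level $i$ is chosen with probability $1/(r+1)$. So (11) gives $\mathcal R\ge c_rd^\gamma$, and (6) completes the proof. □
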